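\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Khmaladze's transformation under shape restrictions]{\textbf{TESTING SHAPE RESTRICTIONS BY KHMALADZE'S TRANSFORMATION: SHARP CONDITIONS AND DATA-DEPENDENT CONSTRAINTS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotonicity, convexity, log-concavity. B-splines. Khmaladze's transformation. Recursive residuals. Uniform size control.}

\begin{abstract}
Komarova and Hidalgo test shape restrictions by transforming the partial sums of B-spline residuals. They obtain a Brownian limit when the number $L$ of splines satisfies $n^{1/4}\ll L\ll n^{1/2}$. We show that the transformed error process has this limit if and only if $L=o(n)$, and that it retains the limit under arbitrary linear equality constraints up to the sharp order $n/\log n$. For the feasible process, $2+\delta$ moments and any smoothness above $1/2$ suffice. When the binding constraints are read off the constrained least squares fit, however, the limit fails and the Kolmogorov--Smirnov test has asymptotic size one. We give a transformation that permits data-dependent constraints, linear or nonlinear. It controls size uniformly with the same Brownian critical values and has power against $n^{-1/2}$ alternatives.
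\end{abstract}

\maketitle

\section{\textbf{INTRODUCTION}}

Partial sums of residuals are a standard tool for checking a regression model, see Stute \cite{Stute}. Their limit depends on how the model was estimated, and Khmaladze's \cite{Khm} transformation removes this dependence, see Stute et al.\ \cite{STZ}. Komarova and Hidalgo \cite{KH} carried the method over to hypotheses that are themselves nonparametric. In the model
\begin{equation}
y_i=m(x_i)+u_i,\qquad E[u_i|x_i]=0,\qquad x_i\in[0,1],
\end{equation}
they test $H_0:m\in\mathcal M_0$, where $\mathcal M_0$ is a class of functions with a given shape. They fit $L$ \emph{B-splines} subject to the shape constraints and transform the partial sums of the residuals. Their main result, Theorems 1 and 2 in \cite{KH}, is that the transformed process converges to a time-changed Brownian motion.\footnote{Statements attributed to \cite{KH} refer to the version dated June 2020.} It requires four moments, three derivatives of $m$, a trimming near the knots, and
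\begin{equation}\label{KHrate}
L^2/n+n/L^4\to0.
\end{equation}

Our first aim is to find the exact scope of this result. We show that $L^2/n\to0$ can be replaced by $L/n\to0$, which is also necessary. If arbitrary linear equality constraints are imposed on the coefficients, the limit holds up to $L$ of order $n/\log n$, and this order cannot be increased. We use $2+\delta$ conditional moments and no trimming, and $m$ need only be H\"older continuous of some order above $1/2$.

Our second aim concerns the choice of the constraints. The test in \cite{KH} owes its power to the fact that the constraints which bind in the estimation are built into the transformation. The proofs there treat these constraints as given, although they depend on the errors. We show that this dependence destroys the Brownian limit, for splines of every degree and throughout the range (\ref{KHrate}). We then construct a transformation under which the process is a Brownian motion plus a drift that is nonincreasing under $H_0$, however the constraints are chosen from a small pilot sample. This construction applies to the following classes.

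\vskip 0.1in
\noindent\emph{\textbf{Condition C0}. The function $m$ takes values in a known closed interval $\mathcal Y$, possibly $\mathbb R$, and $\mathcal M_0$ is defined by finitely many restrictions $(J,r,\phi,\psi)$. Here $J\subseteq[0,1]$ is an interval, $r\ge1$ is an integer, and $\phi(x)$, $\psi(x,y)$ are known continuous functions on $J$ and $J\times\mathcal Y$. The derivatives $\phi'$ and $|\psi_y|$ lie between two positive constants, and $\psi_{yy}$ is bounded. The restriction states that}
\[
g(x)=\psi(x,m(x)),
\]
\emph{as a function of $\phi(x)$, has nonnegative divided differences of order $r$ on $J$.}
\vskip 0.1in

\begin{example}[derivatives; changing shape patterns]
The choice $\phi(x)=x$, $\psi(x,y)=\pm y-cx^r/r!$ expresses $\pm m^{(r)}\ge c$ without assuming that the derivative exists. This includes monotonicity, convexity and strong convexity. Using several intervals $J$ gives U-shapes and S-shapes.
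\end{example}

\begin{example}[nonlinear restrictions]
Let $r=2$ and let $\mathcal Y\subset(0,\infty)$ be compact. Then $\psi=\pm\log y$ gives log-convexity and log-concavity, $\psi=\pm y^\rho/\rho$ gives $\rho$-convexity and $\rho$-concavity, and $\psi=\pm e^{\rho y}/\rho$ gives their exponential analogues. Taking $\phi$ and $\psi$ among the identity, the logarithm and minus the reciprocal, with $\phi$ applied to a positive affine image of $x$, gives convexity with respect to arithmetic, geometric and harmonic means. Several of these classes are not convex sets.
\end{example}

\subsection{\textbf{LITERATURE REVIEW}}

The sample version of Khmaladze's transformation produces the recursive residuals of Brown et al.\ \cite{BDE}. Sen \cite{Sen} derived invariance principles for them in parametric models from their representation as a triangular orthonormal transformation of the errors, and we start from the same representation. Martingale transformations with a diverging number $p$ of parameters are studied by Tan et al.\ \cite{TGZ}, who require $p^3\log^4n/n\to0$, and for sparse models in \cite{TTZ}. In both papers the transformation itself removes only two functions. To our knowledge, (\ref{KHrate}) has not been improved for the transformation that removes a whole spline space. The argument in \cite{KH} compares sample and population Gram matrices. We avoid this comparison and bound instead the change in the leverage of an observation as further data arrive. The cut-off used for this purpose is in the spirit of the decay estimates for spline projections in \cite{DDW}.

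On testing for shapes, D\"umbgen and Spokoiny \cite{DS} and Baraud et al.\ \cite{BHL} use linear contrasts whose sign is known under the null, in Gaussian models. Chetverikov \cite{Chet}, Fang and Seo \cite{FS} and Fang \cite{Fang} obtain uniformly valid bootstrap tests. Breunig and Chen \cite{BC} and Cox and Shi \cite{CS} account for binding constraints in quadratic statistics through the degrees of freedom. None of these papers treats the transformed process, and we do not claim to improve on their separation rates.

Several ingredients of our construction are classical. Harvey and Collier \cite{HC} based a test of linearity on the constant sign of recursive residuals under convexity. Choosing a hypothesis on one part of the sample goes back at least to Cox \cite{Cox}, and discarding clearly slack constraints is the moment selection idea of Andrews and Soares \cite{AS}. Proposition \ref{P:similar} adapts an argument of Lehmann \cite{Leh}.

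Section \ref{S:method} defines the transformation and lists the conditions. Section \ref{S:main} contains the results and Section \ref{S:concl} concludes. Appendix A gives the proofs, which rest on the lemmas of Appendix B.

\section{\textbf{METHODOLOGY AND REGULARITY CONDITIONS}}\label{S:method}

\subsection{\textbf{B-SPLINES AND THE TRANSFORMED PROCESS}}

Fix a degree $q\ge0$ and split $[0,1]$ into $L'$ equal \emph{knot intervals}. Let $p_1,\dots,p_L$, where $L=L'+q$, be the corresponding B-splines, and let $\mathcal B_{q,L}$ be their span. They are nonnegative, they sum to one, and each is supported on at most $q+1$ adjacent knot intervals. A set of homogeneous linear equality constraints on the coefficients defines a subspace $V\subseteq\mathcal B_{q,L}$. For instance, $\beta_\ell=\beta_{\ell+1}$ replaces $p_\ell$ and $p_{\ell+1}$ by their sum.

We label the observations so that $x_1>x_2>\dots>x_n$. A function is identified with the vector of its values at these points, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. If $\boldsymbol P_k$ is a basis of $V$ evaluated at $x_k$, the transformed errors and their partial sums are
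\begin{equation}\label{vk}
v_k=u_k-\boldsymbol P_k'\Big(\sum_{j\le k}\boldsymbol P_j\boldsymbol P_j'\Big)^{+}\sum_{j\le k}\boldsymbol P_ju_j,\qquad
\mathcal M_n(x)=\frac1{n^{1/2}}\sum_{k:\,x_k<x}v_k,
\end{equation}
where $^+$ denotes the Moore--Penrose inverse. Given an estimator $\widehat m\in V$, we define $\widehat v_k$ and $\widetilde{\mathcal M}_n$ in the same way from the residuals $y_j-\widehat m(x_j)$. These are the processes of \cite{KH} without the trimming, which serves there only as a technical device.

\subsection{\textbf{REGULARITY CONDITIONS}}

Throughout, $c$ and $K$ denote generic positive constants.

\begin{description}
\item[\emph{Condition C1}] Before relabelling, the pairs $(x_i,u_i)$ are independent and identically distributed. The regressor has distribution $F$ with a density $f\ge\underline f>0$ on $[0,1]$. Moreover $E[u|x]=0$, $\sigma^2(x)=E[u^2|x]\ge c$, and $E[|u|^{2+\delta}|x]\le K$ for some $\delta>0$.

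\item[\emph{Condition C2}] $\sigma(x)=\sigma$ is constant.

\item[\emph{Condition C3}] $f\le K$, and an independent pilot sample provides an estimator $\widetilde\sigma$ with $\sup_x|\widetilde\sigma(x)/\sigma(x)-1|=o_p(1)$. If some $\psi$ is not affine in $y$, it also provides a $\mathcal Y$-valued estimator $\widetilde m$ with $\sup_x|\widetilde m(x)-m(x)|=o_p(n^{-1/4})$.
\end{description}

Our moment bound is conditional on $x$. The fourth moment in \cite{KH} is stated unconditionally, but it is used conditionally in the proof of their tightness lemma.

Condition $C3$ takes the place of $C2$ from Section \ref{S:new} onwards. By Lemma \ref{L:pilot}, a pilot sample of size $n/\log n$ suffices for it when $\sigma(\cdot)$ is continuous and $m$ has bounded variation (affine $\psi$) or is H\"older continuous of order above $1/2$ (general $\psi$).

\section{\textbf{KHMALADZE'S TRANSFORMATION}}\label{S:main}

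Let $B$ be a standard Brownian motion and put $\mathcal U(x)=\sigma B(F(x))$. The symbol $\Rightarrow$ denotes weak convergence in the uniform norm on $[0,1]$.

\subsection{\textbf{CONSTRAINTS THAT DO NOT DEPEND ON THE ERRORS}}

\begin{theorem}\label{T:sharp}
Assume Conditions $C1$ and $C2$.
\begin{itemize}
\item[(a)] For $V=\mathcal B_{q,L}$, we have $\mathcal M_n\Rightarrow\mathcal U$ if and only if $L/n\to0$.
\item[(b)] There is $c_0=c_0(q,\underline f)>0$ such that, if $L\le c_0n/\log n$, then $\mathcal M_n\Rightarrow\mathcal U$ for every sequence of subspaces $V\subseteq\mathcal B_{q,L}$. The subspaces may depend on the regressors.
\item[(c)] The order in (b) is sharp. Let $x$ be uniform, let $u$ be an independent random sign, and let $5(2q+1)n/\log n\le L'=o(n)$. Then the convergence fails for some such sequence of subspaces.
\end{itemize}
\end{theorem}

Part (a) includes the range $n/\log n\ll L\ll n$, in which the sample Gram matrix may be singular with probability tending to one. We turn to the feasible process, and put $\widehat\sigma^2=n^{-1}\sum_k\widehat v_k^2$.

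\begin{theorem}\label{T:feasible}
Assume Conditions $C1$ and $C2$. Let either $V=\mathcal B_{q,L}$ with $L=o(n)$, or $V$ and $L$ be as in Theorem \ref{T:sharp}(b). If $\inf_{s\in V}\|m-s\|=o_p(1)$, then for every estimator $\widehat m\in V$,
\[
\widetilde{\mathcal M}_n\Rightarrow\mathcal U\qquad\text{and}\qquad\widehat\sigma^2\overset{P}{\to}\sigma^2 .
\]
\end{theorem}

A function of H\"older smoothness $\varsigma\le q+1$ is uniformly within $O(L^{-\varsigma})$ of $\mathcal B_{q,L}$, see \cite{deBoor}. This gives the following corollary.

\begin{corollary}
Assume Conditions $C1$ and $C2$, and let $m$ have H\"older smoothness $\varsigma\in(1/2,q+1]$. If $V=\mathcal B_{q,L}$ and
\[
L/n+n/L^{2\varsigma}\to0,
\]
then $\widetilde{\mathcal M}_n/\widehat\sigma\Rightarrow B(F(\cdot))$.
\end{corollary}

For three derivatives and $q\ge2$, the range $n^{1/4}\ll L\ll n^{1/2}$ thus becomes $n^{1/6}\ll L\ll n$.

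\subsection{\textbf{CONSTRAINTS TAKEN FROM THE CONSTRAINED FIT}}

Consider the test of monotonicity in \cite{KH}. The estimator $\widehat m=\sum_\ell\widehat\beta_\ell p_\ell$ minimizes the sum of squares subject to $\beta_1\le\dots\le\beta_L$. The transformation uses the subspace $\widehat V$ on which $\beta_\ell=\beta_{\ell+1}$ whenever $\widehat\beta_\ell=\widehat\beta_{\ell+1}$. Theorem \ref{T:feasible} does not extend to this choice.

\begin{theorem}\label{T:fail}
Let $x$ be uniform, let $u$ be standard normal and independent of $x$, and let $n^\gamma\le L\le n^{1-\gamma}$ for some $\gamma>0$. Compute $\widetilde{\mathcal M}_n$ with $V=\widehat V$.
\begin{itemize}
\item[(a)] If $m=0$, then $P(\widetilde{\mathcal M}_n(1)<-\varepsilon)\to0$ for every $\varepsilon>0$. In particular, $\widetilde{\mathcal M}_n$ does not converge to $\mathcal U$.
\item[(b)] There is a sequence of strictly increasing linear regression functions, with slopes tending to zero, under which $\widetilde{\mathcal M}_n(1)\overset{P}{\to}\infty$. Hence the test that compares $\sup_x|\widetilde{\mathcal M}_n(x)|/\widehat\sigma$ with any fixed critical value has asymptotic size one.
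\end{itemize}
\end{theorem}

The reason is that the Kuhn--Tucker conditions keep the partial sums of the residuals essentially on one side of zero. One might look for another statistic that has the same limit along all null sequences. The next result shows that such a statistic would have no local power.

\begin{proposition}\label{P:similar}
Let $u$ be $N(0,\sigma^2)$ and independent of $x$. Let $\mathcal M_0$ be a convex cone of bounded functions, and let $m_0\in\mathcal M_0$. Suppose that the rejection probability of a test tends to $\alpha$ under $m_0+n^{-1/2}m_1$ for every $m_1\in\mathcal M_0$. Then the same is true for every $m_1\in\mathcal M_0-\mathcal M_0$.
\end{proposition}

For the nondecreasing functions in $C^3[0,1]$, the set $\mathcal M_0-\mathcal M_0$ is all of $C^3[0,1]$. We therefore aim at a limit theorem that is one-sided.

\subsection{\textbf{DATA-DEPENDENT CONSTRAINTS, LINEAR OR NONLINEAR}}\label{S:new}

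Let $\mathcal G$ be the $\sigma$-field generated by the pilot data and $x_1,\dots,x_n$. A \emph{selection} is a $\mathcal G$-measurable family of disjoint intervals, each labelled with a restriction $(J,r,\phi,\psi)$ whose $J$ contains it. These are the places where a restriction is treated as binding. For example, one may take the intervals on which a constrained fit to the pilot sample binds. The number and lengths of the intervals are unrestricted.

On a selected interval, put $\dot\psi_i=\psi_y(x_i,\widetilde m(x_i))$ and
\begin{equation}
\omega_i=\frac1{\widetilde\sigma(x_i)|\dot\psi_i|},\qquad
z_i=\omega_i\big\{\psi(x_i,\widetilde m(x_i))+\dot\psi_i\,(y_i-\widetilde m(x_i))\big\}.
\end{equation}
When $\psi$ is affine in $y$, $\widetilde m$ cancels. Using only the observations in this interval, apply the recursion (\ref{vk}) to the $z_i$ with regressors $\omega_i\phi(x_i)^l$, $0\le l<r$. The first $r$ residuals vanish and are discarded. Each remaining residual is a linear form in $z$. Divide it by the norm of its coefficient vector and multiply it by $(-1)^{r+1}$. List the results, one interval after another, as $w_1,\dots,w_N$, and define
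\begin{equation}
\mathcal W_n(t)=N^{-1/2}\sum_{j\le Nt}w_j,\qquad t\in[0,1].
\end{equation}

\begin{theorem}\label{T:new}
Consider any sequence of distributions that satisfy Conditions $C0$, $C1$ and $C3$ with fixed constants, and any selection with $P(N\ge\log^2n)\to1$. Then, uniformly in $t$,
\[
\mathcal W_n(t)=B_n(t)+D_n(t)+o_p(1),\qquad B_n\Rightarrow B,
\]
where $D_n$ is $\mathcal G$-measurable. Under $H_0$ the function $D_n$ is nonincreasing. It vanishes if the selected restrictions truly bind, that is, if on each selected interval $g$ is a polynomial in $\phi$ of degree less than $r$.
\end{theorem}

There is no spline approximation error here, and hence no undersmoothing condition. To exploit the sign of the drift we use the largest rise of the process,
\[
\mathcal R_n=\sup_{0\le s\le t\le1}\{\mathcal W_n(t)-\mathcal W_n(s)\},
\]
and we set $\mathcal R_n=0$ if $N<\log^2n$. Let $c_\alpha$ be the $1-\alpha$ quantile of $\sup_{[0,1]}|B|$, which is the Kolmogorov--Smirnov critical value in \cite{KH}.

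\begin{corollary}\label{C:size}
For every selection and every sequence of null distributions that satisfy Conditions $C0$, $C1$ and $C3$ with fixed constants,
\[
\limsup_{n\to\infty}P(\mathcal R_n>c_\alpha)\le\alpha .
\]
The limit equals $\alpha$ if, with probability tending to one, $N\ge\log^2n$ and the selected restrictions truly bind.
\end{corollary}

\begin{proof}
On $\{N<\log^2n\}$, replace the selection by one fixed interval $J$. This can only increase $\mathcal R_n$. Theorem \ref{T:new} then gives $\mathcal R_n\le\sup_{s\le t}\{B_n(t)-B_n(s)\}+o_p(1)$, with equality when $D_n=0$. By L\'evy's theorem, the process $B(t)-\min_{s\le t}B(s)$ has the law of $|B|$.
\end{proof}

If a switch point is unknown, as for quasi-convexity, the level is preserved by rejecting only when the test rejects for every candidate point.

\subsection{\textbf{POWER AND LOCAL ALTERNATIVES}}

Consider a single restriction with $J=[0,1]$ and the following selection. Take a second pilot sample, of size $\lceil n/\log n\rceil$, and split $[0,1]$ into $\lceil\log n\rceil$ equal cells. For each cell $I$, let $\zeta_I$ be the value of $\mathcal W_n(1)$ computed from that sample with $I$ as the only selected interval. Delete the cells with $\zeta_I<-\log n$. From each maximal string of remaining cells remove two cells at either end, and select the intervals that are left.

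\begin{proposition}\label{P:power}
Assume Conditions $C0$, $C1$ and $C3$, with a fixed law of $(x,u)$, and use the selection above. Let $g=\psi(\cdot,m(\cdot))$ have a continuous $r$th derivative $g^{(r)}$ with respect to $\phi$.
\begin{itemize}
\item[(a)] If $m\notin\mathcal M_0$, then $\mathcal R_n\ge cn^{1/2}$ with probability tending to one.
\item[(b)] Suppose that $g^{(r)}=0$ on $[a,b]$, where $a<b$, and that $g^{(r)}(x)\ge c\,\mathrm{dist}(x,[a,b])^K$ for all $x$. Let the regression function be $m+n^{-1/2}m_1$ with $m_1$ bounded. Then $\mathcal W_n\Rightarrow B+\mathcal L$, where
\[
\mathcal L(t)=\frac{(-1)^{r+1}}{F([a,b])^{1/2}}\int_{x(t)}^b\omega(x)\{\xi(x)-\pi_x(x)\}\,dF(x).
\]
Here $\xi=\psi_y(\cdot,m)m_1$, $\omega=1/(\sigma|\psi_y(\cdot,m)|)$ and $F([x(t),b])=tF([a,b])$, and $\pi_x$ is the polynomial in $\phi$ of degree less than $r$ that minimizes $\int_x^b\omega^2(\xi-\pi)^2dF$. If $\xi^{(r)}$ is continuous, nonpositive and not identically zero on $[a,b]$, then $\liminf P(\mathcal R_n>c_\alpha)>\alpha$.
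\end{itemize}
\end{proposition}

The limit in (b) is the one obtained when $[a,b]$ is known. Since the pilot samples are a vanishing fraction of the data, the selection has no first-order cost. With $m_1=0$ we recover an exact Brownian limit, including at the constant function of Theorem \ref{T:fail}(a).

\section{\textbf{CONCLUSION}}\label{S:concl}

The Brownian limit of the transformed B-spline process holds exactly when $L=o(n)$, and under all linear equality constraints up to the order $n/\log n$. It fails when the constraints are those that bind in the fit to the same data. Selecting them on a pilot sample, and restarting the recursion on each selected interval, gives a one-sided limit theorem that holds uniformly over the null.

Condition $C0$ is narrower than the abstract framework of \cite{KH}. It excludes, for example, convexity with respect to general mean functions. We have also not examined their bootstrap, to which Theorem \ref{T:fail}(b) does not apply, or finite sample performance.

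\section{\textbf{APPENDIX A}}

We write w.p.a.1 for ``with probability approaching one'' and put $\nu=n/L'$. Let $e_k$ be the $k$th unit vector and $E_k$ the projection on the first $k$ coordinates. For a subspace $V\subseteq\mathbb R^n$, let $\Pi_k$ be the orthogonal projection on $E_kV$, and define
\[
a_k=(E_k-\Pi_k)e_k,\qquad h_i^k=\langle\Pi_ke_i,e_i\rangle\quad(i\le k).
\]
Then $v_k=\langle a_k,u\rangle$, and $h_i^k$ is the leverage of observation $i$ in the fit to the first $k$ observations. We write $a_k(i)$ for the $i$th coordinate of $a_k$, and $\bar a_k=a_k/\|a_k\|$ with $0/0=0$.

\subsection{\textbf{PROOF OF THEOREM \ref{T:sharp}}}

If $L=o(n)$, Lemmas \ref{L:alg} and \ref{L:avg} show that the $a_k$ are orthogonal and that $\sum_k(1-\|a_k\|^2)=\sum_kh_k^k=o_p(n)$, for every $V\subseteq\mathcal B_{q,L}$. Suppose in addition that
\begin{equation}\label{lind}
\max_{i,l}\Big|\sum_{j\le l}a_j(i)\Big|=o_p(n^{1/2}).
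\end{equation}
Lemma \ref{L:fclt}, applied conditionally on the regressors, gives $S_n(t)=n^{-1/2}\sum_{k\le nt}v_k\Rightarrow\sigma B(t)$. Now $\mathcal M_n(x)=S_n(1)-S_n(1-F_n(x))$, where $F_n(x)=n^{-1}\#\{i:x_i<x\}$ converges uniformly to $F$. Hence $\mathcal M_n\Rightarrow\mathcal U$, and it suffices to check (\ref{lind}).

\emph{Part (b).} Let $\ell_n$ be as in Lemma \ref{L:design}, and choose $c_0$ so that $1/L'\ge4(2q+1)\ell_n$. Each $x_i$ lies in a subinterval $I$ of its knot interval of length $4(2q+1)\ell_n$. Let $k$ be the largest index with $x_k\in I$. The elements of $V$ are polynomials on $I$, so Lemmas \ref{L:alg}(ii) and \ref{L:design} give $h_i^k\le K/\log n$ for all $i$, w.p.a.1. Also $k-i=o_p(n)$ uniformly in $i$, by the Glivenko--Cantelli theorem and the continuity of $F$. Lemma \ref{L:alg}(iii) yields (\ref{lind}).

\emph{Part (a), sufficiency.} By part (b) and a subsequence argument we may assume that $L\to\infty$. Apply Lemma \ref{L:alg}(iii) with $k=\min(n,i+\lceil\varepsilon n\rceil)$. By Lemma \ref{L:cut}, the left side of (\ref{lind}) is at most $(\varepsilon n+2)^{1/2}+o_p(n^{1/2})$, and $\varepsilon>0$ is arbitrary.

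\emph{Part (a), necessity.} Suppose that $L'\ge cn$ along a subsequence. The expected number of nonempty knot intervals is at least $L'(1-e^{-\underline fn/L'})\ge c'n$. Among them, a fraction of at least $1/(q+1)$ have indices that are congruent modulo $q+1$, and no B-spline is positive on two of these. So the dimension of $V$ in $\mathbb R^n$ has expectation at least $c'n/(q+1)$. By Lemma \ref{L:alg}(i),
\[
E\mathcal M_n(1)^2=\sigma^2\Big(1-\frac1nE\sum_kh_k^k\Big)\le\sigma^2\Big(1-\frac{c'}{q+1}\Big).
\]
By Fatou's lemma this excludes the limit $N(0,\sigma^2)$.

\emph{Part (c).} The interval $[1-1/\log n,1]$ contains at least $cL'/\log n$ disjoint strings of $2q+1$ knot intervals. Call a string isolated if it contains exactly one observation, located in its middle interval. For large $n$ this has probability $\nu(1-(2q+1)/L')^{n-1}\ge\nu n^{-1/4}$. The number of isolated strings therefore has mean at least $cn^{3/4}/\log n$. Moving one observation changes it by at most two, so its variance is $O(n)$ by the Efron--Stein inequality. Hence an isolated string exists w.p.a.1.

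Its observation $i$ satisfies $i=o_p(n)$, and $e_i$ is a multiple of a B-spline. Let $V$ be spanned by $e_i+n^{-1/2}(1,\dots,1)'$. For $j>i$,
\[
a_j(i)=-\frac{n^{-1/2}(1+n^{-1/2})}{1+2n^{-1/2}+j/n}.
\]
The coefficient of $u_i$ in $\mathcal M_n(1)$ thus tends to $-\log2$ in probability. At the point $\pi/(2\log2)$, the conditional characteristic function of $\mathcal M_n(1)$ contains the factor $\cos(\pi/2+o_p(1))$. The characteristic function tends to zero there, which excludes a normal limit.\hfill$\blacksquare$

\subsection{\textbf{PROOF OF THEOREM \ref{T:feasible}}}

Since $a_k\perp V$, we have $\widehat v_k-v_k=\langle a_k,m-s\rangle$ for every $s\in V$. Orthogonality gives $\sum_k(\widehat v_k-v_k)^2\le\|m-s\|^2$, and hence $\sup_x|\widetilde{\mathcal M}_n(x)-\mathcal M_n(x)|\le\|m-s\|$. The first claim follows from Theorem \ref{T:sharp}. For the second, the conditional expectation of $\sum_k(v_k-u_k)^2$ given the regressors is $\sigma^2\sum_kh_k^k=o_p(n)$, while $n^{-1}\sum_ku_k^2\overset{P}{\to}\sigma^2$.\hfill$\blacksquare$

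\subsection{\textbf{PROOF OF THEOREM \ref{T:fail}}}

By Chernoff's bound and Lemma \ref{L:design}, w.p.a.1 every knot interval contains between $1$ and $2\nu$ observations, and the B-splines are linearly independent in $\mathbb R^n$. We condition on such a design. Note that $\nu^{1/2}\log^Kn=o(n^{1/2})$ for every $K$.

Let $\Lambda_\ell=\sum_{j\ge\ell}p_j$, so that $\Lambda_1=1$, and let $Z_\ell$ be the set of indices of the observations in the support of $p_\ell$. The vector $\Lambda_\ell$ equals one before $Z_\ell$, lies in $[0,1]$ on $Z_\ell$, and equals zero after $Z_\ell$. For $A\subseteq\{2,\dots,L\}$, let $V_A$ be spanned by $\Lambda_1$ and the $\Lambda_\ell$ with $\ell\in A$. Then $\widehat V=V_{\widehat A}$ for $\widehat A=\{\ell:\widehat\beta_\ell>\widehat\beta_{\ell-1}\}$. In Steps 1--3 we take $m=0$.

\emph{Step 1: the fit has few jumps.} The vector $\widehat m$ is the projection of the standard normal vector $y$ on a polyhedral cone contained in the cone of nonincreasing sequences. We use three facts from \cite{ALMT}. The expected squared norm of such a projection equals the expected dimension of the face in whose relative interior it falls. It increases with the cone. For the cone of monotone sequences it equals $\sum_{k\le n}1/k$. Thus $E(1+|\widehat A|)=E\|\widehat m\|^2\le1+\log n$, and w.p.a.1
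\begin{equation}\label{few}
|\widehat A|\le\log^2n,\qquad\|\widehat m\|\le\log n.
\end{equation}

\emph{Step 2: reduction to local means.} Fix $A$ with $|A|\le\log^2n$. The set $Z=\bigcup_{\ell\in A}Z_\ell$ has at most $K\nu\log^2n$ elements. Its complement consists of at most $|A|+1$ maximal \emph{runs} of consecutive indices. Let $V_A^\circ\supseteq V_A$ be the space of vectors that are constant on each run and arbitrary on $Z$, and mark the associated quantities with $\circ$.

If $k$ is the $t$th index of a run, then $h_k^{\circ k}=1/t$. One of the vectors $\Lambda_1$ and $1-\Lambda_\ell$, $\ell\in A$, equals one on this run and zero on all earlier runs. Hence $h_k^k\ge1/(t+|Z|)$ by Lemma \ref{L:alg}(ii). As $\Pi_k^\circ-\Pi_k$ is an orthogonal projection,
\[
\|a_k-a_k^\circ\|^2=h_k^{\circ k}-h_k^k\le|Z|/t^2.
\]
For $k\in Z$ we have $a_k^\circ=0$, and $\|\sum_{k\in Z}a_k\|\le|Z|^{1/2}$. Therefore $\|\sum_k(a_k-a_k^\circ)\|\le K\nu^{1/2}\log^4n$. There are at most $\exp(K\log^3n)$ sets $A$. A Gaussian union bound and (\ref{few}) now give, for $A=\widehat A$,
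\begin{equation}\label{reduce}
\widetilde{\mathcal M}_n(1)=n^{-1/2}\sum_k\langle a_k^\circ,y-\widehat m\rangle+o_p(1),
\end{equation}
where we have used that $\widehat m$ is orthogonal to all $a_k$ and $a_k^\circ$.

\emph{Step 3: the sign.} Let $G_k=\sum_{j\le k}(y_j-\widehat m(x_j))$. The Kuhn--Tucker conditions state that $\langle\Lambda_\ell,y-\widehat m\rangle\le0$ for all $\ell$, with equality for $\ell\in\widehat A\cup\{1\}$. If $k$ or $k+1$ belongs to $Z_\ell$, the indicator of $\{1,\dots,k\}$ differs from $\Lambda_\ell$ by a vector of norm at most $K\nu^{1/2}$. There are $O(n)$ such vectors. By a Gaussian union bound and (\ref{few}), w.p.a.1
\[
|G_k-\langle\Lambda_\ell,y-\widehat m\rangle|\le\eta:=K\nu^{1/2}\log n
\]
for all these pairs $(k,\ell)$. Since also $G_0=G_n=0$, we obtain $G_k\le\eta$ for every $k$, and $|G_{k_0}|,|G_{k_0+T}|\le\eta$ for every run $\{k_0+1,\dots,k_0+T\}$. The contribution of this run to the sum in (\ref{reduce}) is
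\[
G_{k_0+T}-G_{k_0}-\sum_{t\le T}\frac{G_{k_0+t}-G_{k_0}}t=\sum_{t\le T}\frac{\eta-G_{k_0+t}}t+O(\eta\log n).
\]
Consequently
\begin{equation}\label{area}
\widetilde{\mathcal M}_n(1)=n^{-1/2}\sum_{\text{runs}}\ \sum_{t\le T}\frac{\eta-G_{k_0+t}}t+o_p(1).
\end{equation}
All terms in the sum are nonnegative, which proves (a).

\emph{Step 4: proof of (b).} Let $m(x)=\theta x/n^{1/2}$ with $\theta$ large and fixed. This sequence is contiguous to $m=0$, so (\ref{few}) and the conclusions of Step 3 remain valid. With $Y_k=\sum_{j\le k}y_j$ we have
\[
n^{-1/2}Y_{\lfloor nt\rfloor}=X_n(t)+\theta(t-t^2/2),\qquad X_n\Rightarrow B.
\]
The sequence $H_k=\eta+\sum_{j\le k}\widehat m(x_j)$ is concave, and $H_k-Y_k=\eta-G_k\ge0$.

Let $n\tau_n$ be the length of the longest run. Over this run $H$ is linear, and it is within $2\eta$ of $Y$ at both ends. So $Y$ exceeds its chord by at most $2\eta$. At the midpoint this gives
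\begin{equation}\label{tau}
\theta\tau_n^2/8\le2\sup|X_n|+o_p(1).
\end{equation}
Next let $w=\theta^{-2/3}$ and $d=\lfloor nw\rfloor$. Concavity gives $H_k-Y_k\ge\{(Y_{k-d}+Y_{k+d})/2-Y_k\}_+$ for $d\le k\le n-d$. As $|Z|=o(n)$, the quantity $Q_n=n^{-3/2}\sum_{k\notin Z}(\eta-G_k)$ is bounded below by a sequence that converges in distribution to
\[
\theta^{-1/3}\int_w^{1-w}(\chi_t-1/2)_+\,dt,\qquad\chi_t=\frac{B(t-w)+B(t+w)-2B(t)}{2w^{1/2}}.
\]
The $\chi_t$ are $N(0,1/2)$, and they are independent at distances of $2w$ or more. The integral therefore converges in mean square to a positive constant as $\theta\to\infty$.

By (\ref{area}), $\widetilde{\mathcal M}_n(1)\ge Q_n/\tau_n+o_p(1)$, and by (\ref{tau}) this ratio is at least of order $\theta^{1/6}$ in probability. Thus $\lim_{\theta\to\infty}\liminf_nP(\widetilde{\mathcal M}_n(1)>K)=1$ for every $K$. Letting $\theta=\theta_n\to\infty$ slowly enough gives the required sequence. The last claim follows from $\widehat\sigma^2\le\|y\|^2/n=O_p(1)$.\hfill$\blacksquare$

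\subsection{\textbf{PROOF OF PROPOSITION \ref{P:similar}}}

Let $m_1=m_2-m_3$ with $m_2,m_3\in\mathcal M_0$. Denote the test by $\varphi_n$, and put $d_i=m_3(x_i)/(\sigma n^{1/2})$. With the expectation taken under $m_0+n^{-1/2}m_2$, define
\[
\Phi_n(z)=E\big[\varphi_n\exp\{z\langle d,u\rangle/\sigma-z^2\|d\|^2/2\}\big],\qquad z\in\mathbb C.
\]
These functions are entire, and $|\Phi_n(z)|\le\exp(K|z|^2)$. For real $z$, $\Phi_n(z)$ is the rejection probability under $m_0+n^{-1/2}(m_2+zm_3)$, so it tends to $\alpha$ for $z\ge0$. Vitali's theorem gives $\Phi_n(-1)\to\alpha$.\hfill$\blacksquare$

\subsection{\textbf{PROOF OF THEOREM \ref{T:new}}}

We have $w_j=\langle b_j,z\rangle$, where each $b_j$ is $(-1)^{r+1}$ times one of the vectors $\bar a_k$ of its interval. Since the intervals are disjoint, $b_1,\dots,b_N$ are orthonormal. They are also $\mathcal G$-measurable. Taylor's formula gives
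\[
z_i=\omega_ig(x_i)+\epsilon_i+\rho_i,\qquad\epsilon_i=\operatorname{sgn}(\dot\psi_i)\,u_i/\widetilde\sigma(x_i).
\]
Here $\rho_i=0$ for affine $\psi$, and otherwise $|\rho_i|\le K(\widetilde m(x_i)-m(x_i))^2$ w.p.a.1. Thus $\|\rho\|=o_p(1)$ by Condition $C3$, and $\rho$ contributes at most $\|\rho\|$ to $\mathcal W_n(t)$. Define
\[
B_n(t)=N^{-1/2}\sum_{j\le Nt}\langle b_j,\epsilon\rangle,\qquad D_n(t)=N^{-1/2}\sum_{j\le Nt}\langle b_j,\omega g\rangle .
\]
The summands of $D_n$ are the numbers $-d_k(g)$ of Lemma \ref{L:sign}, which gives both claims about $D_n$.

Given $\mathcal G$, the $\epsilon_i$ are independent and centred. Their variances tend to one uniformly, and their moments of order $2+\delta$ are bounded w.p.a.1. By Lemma \ref{L:fclt}, it remains to show that $\max_{i,l}|\sum_{j\le l}b_j(i)|=o_p(N^{1/2})$.

We work on the event that $N\ge\log^2n$, that $c\le\omega_i\le K$ for all $i$, and that the conclusions of Lemma \ref{L:design}(i) hold. Put $T=\lceil N^{2/3}\rceil$, so that $T/\log n\to\infty$. Only the vectors of the interval containing $x_i$ have a nonzero $i$th coordinate. If $x_{i+T-1}$ is not in that interval, at most $T$ of them do, and the sum is bounded by $T^{1/2}$.

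Otherwise let $k=i+T-1$. The upper bound of Lemma \ref{L:design}(i) shows that $[x_k,x_i]$ has length at least $cT/n$. The lower bound then shows that it is $(r-1,cT)$-full. Lemmas \ref{L:alg}(ii) and \ref{L:design}(ii) give $h_i^k\le K/T$. By Lemma \ref{L:alg}(iii), the sum is at most $T^{1/2}+(KN/T)^{1/2}=o(N^{1/2})$.\hfill$\blacksquare$

\subsection{\textbf{PROOF OF PROPOSITION \ref{P:power}}}

Decompose $\zeta_I$ as in the preceding proof. Its noise term has bounded conditional variance, so the maximum of these terms over the cells is $O_p(\log^{1/2}n)$. The remainder $\rho$ and the perturbation $n^{-1/2}m_1$ contribute $O_p(1)$ uniformly. Every cell is $(r,cn/\log^2n)$-full for the second pilot sample, w.p.a.1. A divided difference of order $r$ equals $g^{(r)}/r!$ at an intermediate point. Lemma \ref{L:sign} therefore shows that, for any fixed $K$ and w.p.a.1,
\begin{equation}\label{cells}
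\begin{array}{l}
\text{all cells on which }g^{(r)}\le0\text{ are retained, and}\\
\text{all cells on which }g^{(r)}\ge\log^{-K}n\text{ are deleted.}
\end{array}
\end{equation}

\emph{Part (a).} There is an interval on which $g^{(r)}\le-c$. Let $I_0$ be its middle half, and fix $\varepsilon\in(0,1)$. By (\ref{cells}) and the uniform continuity of $g^{(r)}$, w.p.a.1 some selected interval $I$ contains $I_0$ and has $g^{(r)}\le\varepsilon$ throughout. Write $g=g_2-g_1$ with $g_2=\varepsilon\phi^r/r!$. Then $0\le g_1^{(r)}\le K$ on $I$ and $g_1^{(r)}\ge c$ on $I_0$. By Lemma \ref{L:sign}, the increment of $D_n$ over $I$ is
\[
N^{-1/2}\sum_k\{d_k(g_1)-d_k(g_2)\}\ge N^{-1/2}(c-K\varepsilon)n,
\]
with constants that do not depend on $\varepsilon$. Take $\varepsilon$ small and apply Theorem \ref{T:new}.

\emph{Part (b).} By (\ref{cells}), the cells inside $[a,b]$ are retained, and at most the two nearest cells on either side can be retained as well. So w.p.a.1 a single interval is selected. It lies in $[a,b]$ and its endpoints converge to $a$ and $b$, whence $N/n\overset{P}{\to}F([a,b])$.

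On this interval $\psi(\cdot,m+n^{-1/2}m_1)=g+n^{-1/2}\xi+O(1/n)$, and $g$ contributes nothing to $D_n$. By (\ref{pred}), $D_n$ equals, up to $o_p(1)$, the partial sums of
\[
(-1)^{r+1}(nN)^{-1/2}(1-h_k^k)^{1/2}\omega_k\{\xi(x_k)-\widehat\pi_k(x_k)\},
\]
where $\widehat\pi_k$ is the weighted least squares fit to $\xi$ at the preceding points. Uniformly over $x_k\le b-\varepsilon$ we have $h_k^k\to0$, $\omega_k-\omega(x_k)\to0$ and $\widehat\pi_k-\pi_{x_k}\to0$ in probability. The last of these follows from the law of large numbers, which holds uniformly over intervals. The same law gives the uniform convergence of the corresponding sums to the integrals in $\mathcal L$.

Bessel's inequality gives $\sum_kd_k(\xi)^2\le Kn$. Hence the terms with $x_k>b-\varepsilon$ contribute at most $K\varepsilon^{1/2}$, and the integrand of $\mathcal L$ is square integrable. Letting $\varepsilon\to0$, we get $\sup_t|D_n(t)-\mathcal L(t)|=o_p(1)$.

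Under the final assumption, Lemma \ref{L:sign} applied to $-\xi$ shows that $\mathcal L$ is nondecreasing with $\mathcal L(1)>0$. Adding $\mathcal L$ never reduces the largest rise of a path. It moves the largest rise from below $c_\alpha$ to above $c_\alpha$ for all paths near $t\mapsto(c_\alpha-\varepsilon)t$, when $\varepsilon$ is small. These paths have positive Wiener measure, and the claim follows from the portmanteau theorem.\hfill$\blacksquare$

\section{\textbf{APPENDIX B}}

\begin{lemma}\label{L:alg}
Let $V$ be any subspace of $\mathbb R^n$.
\begin{itemize}
\item[(i)] The $a_k$ are orthogonal to each other and to $V$. Moreover $\|a_k\|^2=1-h_k^k$, $\|a_k-e_k\|^2=h_k^k$ and $\sum_kh_k^k\ge\dim V$.
\item[(ii)] $h_i^k=\max_{s\in V}\{2s_i-\|E_ks\|^2\}=\max_{s\in V}s_i^2/\|E_ks\|^2$, and the first maximum is attained with $\|E_ks\|\le1$. In particular, $h_i^k$ increases with $V$.
\item[(iii)] If $|c_j|\le1$ and at most $N$ of the $c_j$ are nonzero, then for $i\le k\le n$,
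\[
\Big|\sum_jc_j\bar a_j(i)\Big|\le(k-i+1)^{1/2}+\{N(h_i^k-h_i^n)\}^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $R_k=E_k-\Pi_k$ is the projection on the space of vectors in $V^\perp$ that are supported on $\{1,\dots,k\}$. These spaces increase with $k$, by at most one dimension at a time. The dimension increases exactly when $a_k=R_ke_k\ne0$. Since $R_{k-1}e_k=0$, we have $a_k=(R_k-R_{k-1})e_k$. So the nonzero $\bar a_j$ with $j\le k$ form an orthonormal basis of the range of $R_k$. This gives (i), because exactly $\dim V$ of the $a_k$ vanish.

For (ii), both maxima are attained when $E_ks=\Pi_ke_i$. For (iii), note that $\bar a_j(i)=0$ for $j<i$, that $\sum_j\bar a_j(i)^2\le1$, and that
\[
\sum_{j>k}\bar a_j(i)^2=\langle(R_n-R_k)e_i,e_i\rangle=h_i^k-h_i^n .
\]
Apply the Cauchy--Schwarz inequality separately to $j\le k$ and to $j>k$.
\end{proof}

\begin{lemma}\label{L:fclt}
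For each $n$ let $b_1,\dots,b_N$ be nonrandom orthogonal vectors of norm at most one, where $N\to\infty$. Suppose that $\sum_j(1-\|b_j\|^2)=o(N)$ and $\max_{i,l}|\sum_{j\le l}b_j(i)|=o(N^{1/2})$. Let the $\epsilon_i$ be independent and centred, with $\max_i|E\epsilon_i^2-1|\to0$ and $E|\epsilon_i|^{2+\delta}\le K$. Then
\[
N^{-1/2}\sum_{j\le Nt}\langle b_j,\epsilon\rangle\Rightarrow B(t).
\]
\end{lemma}

\begin{proof}
The covariance function tends to $\min(s,t)$. A fixed linear combination of values of the process has the form $\langle d,\epsilon\rangle$ with $\|d\|=O(1)$ and $\max_i|d_i|\to0$. Lyapunov's theorem thus gives the finite dimensional limits.

The Marcinkiewicz--Zygmund and Minkowski inequalities give $E|\langle d,\epsilon\rangle|^{2+\delta}\le K\|d\|^{2+\delta}$ for every $d$. By orthogonality, the increment of the process between $k/N$ and $l/N$ has absolute moment of order $2+\delta$ at most $K\{(l-k)/N\}^{1+\delta/2}$. The linearly interpolated process is tight by Kolmogorov's criterion, and the same bound shows that the largest jump is $o_p(1)$.
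\end{proof}

If the hypotheses of Lemma \ref{L:fclt} hold in probability conditionally on a $\sigma$-field, the conditional law converges in probability, and so the conclusion holds unconditionally.

Call an interval \emph{$(d,T)$-full} if each of its $2d+1$ equal parts contains at least $T$ design points. In the next lemma, polynomials and divided differences refer to a variable $\phi(x)$ with $c\le\phi'\le K$.

\begin{lemma}\label{L:design}
Assume Condition $C1$ and let $\ell_n=1/\lfloor\underline fn/(16\log n)\rfloor$.
\begin{itemize}
\item[(i)] W.p.a.1, every interval of length $\ell\ge4\ell_n$ contains at least $\underline fn\ell/4$ design points. If $f\le K$, then w.p.a.1 every interval of length $\ell$ contains at most $2Kn(\ell+2\ell_n)$.
\item[(ii)] Let $I$ be $(d,T)$-full. Then $T\sup_I\pi^2\le K\sum_{x_j\in I}\pi(x_j)^2$ for every polynomial $\pi$ of degree at most $d$. If all divided differences of order $d$ of $g$ on $I$ are at least $\gamma\ge0$, then $\sum_{x_j\in I}g(x_j)^2\ge cT\gamma^2|I|^{2d}$.
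\end{itemize}
\end{lemma}

\begin{proof}
Split $[0,1]$ into cells of length $\ell_n$. Each cell count has mean at least $16\log n$. By Chernoff's bounds, it lies between half and twice its mean except with probability at most $2n^{-2}$. Part (i) follows from a union bound, on approximating an interval from inside and outside by cells.

For (ii), form $T$ disjoint sets of $d+1$ design points, each with one point in every odd-numbered part of $I$. The points of a set are at least $|I|/(2d+1)$ apart. By Lagrange's formula, $\sup_I|\pi|$ is at most $K$ times the maximum of $|\pi|$ on the set. Likewise, the divided difference of $g$ on the set is at most $K|I|^{-d}$ times the maximum of $|g|$ on it. Square and sum over the sets.
\end{proof}

\begin{lemma}\label{L:avg}
Under Condition $C1$, if $V=\mathcal B_{q,L}$ and $L=o(n)$, then $E\sum_kh_k^k=o(n)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and $T$, and choose an index $k$ uniformly at random. Unless $x_k$ belongs to a set of Lebesgue measure $\varepsilon$, the window $[x_k,x_k+\varepsilon/L']$ lies in one knot interval. Since $\nu\to\infty$, the conditional probability given $x_k$ that this window is $(q,T)$-full tends to one uniformly. Its observations have indices at most $k$, so in that case $h_k^k\le K/T$ by Lemmas \ref{L:alg}(ii) and \ref{L:design}(ii). Hence
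\[
\limsup_n\frac1nE\sum_kh_k^k\le K/T+\sup\{F(A):\mathrm{Leb}(A)\le\varepsilon\}.
\]
The right side can be made arbitrarily small, because $F$ is absolutely continuous.
\end{proof}

\begin{lemma}\label{L:cut}
Under Condition $C1$, let $V=\mathcal B_{q,L}$ with $L\to\infty$ and $L=o(n)$. For every $\varepsilon>0$ there is $K$ such that, w.p.a.1, $h_i^k-h_i^n\le K/L$ whenever $k-i\ge\varepsilon n$.
\end{lemma}

\begin{proof}
Call a knot interval good if it is $(q,\underline f\nu/(4q+2))$-full. By Chebyshev's inequality this fails with probability at most $K/\nu$, so only $o_p(L')$ knot intervals are not good. By the Glivenko--Cantelli theorem and the uniform continuity of $F$, w.p.a.1 $x_i-x_k\ge c$ whenever $k-i\ge\varepsilon n$. Thus, w.p.a.1, each such interval $(x_k,x_i)$ contains $M\ge cL'$ disjoint strings of $q+1$ adjacent knot intervals whose rightmost member is good.

Let $s$ attain the first maximum in Lemma \ref{L:alg}(ii), so that $\|E_ks\|\le1$. Fewer than $M/3$ strings contain more than $3n/M$ observations. On fewer than $M/3$ strings does the sum of $s(x_j)^2$ exceed $3/M$. Choose a string with neither property, and let $I$ be its rightmost member. Lemma \ref{L:design}(ii) gives $\sup_Is^2\le K/(M\nu)$.

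The $q+1$ B-splines that do not vanish on $I$ form a basis of the polynomials of degree at most $q$ there. After rescaling, only finitely many such bases occur. So the squares of the corresponding coefficients of $s$ are also at most $K/(M\nu)$.

Obtain $\widetilde s$ from $s$ by deleting all B-splines supported to the left of $I$. Then $\widetilde s=s$ on $I$ and to its right, in particular at $x_i$. On the rest of the string $\widetilde s^{\,2}\le K/(M\nu)$, and to the left of the string $\widetilde s=0$. Therefore
\[
h_i^n\ge2\widetilde s_i-\|\widetilde s\|^2\ge2s_i-\|E_ks\|^2-\frac{3n}M\frac K{M\nu}\ge h_i^k-\frac KL.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:sign}
Let $x_1>x_2>\cdots$ be the design points in an interval $I$, and let $c\le\omega_i\le K$. Let $V$ consist of the vectors $\omega\pi$, where $\pi$ is a polynomial in $\phi$ of degree less than $r$. For $k>r$ put $d_k(g)=(-1)^r\langle\bar a_k,\omega g\rangle$. If the divided differences of order $r$ of $g$ on $I$ lie in $[0,\Gamma]$, where $\Gamma\le\infty$, then
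\[
0\le d_k(g)\le K\Gamma .
\]
If in addition they are at least $\gamma>0$ on an $(r,T)$-full subinterval $I_0$, then $\sum_kd_k(g)\ge cT\gamma^2|I_0|^{2r}/\Gamma$.
\end{lemma}

\begin{proof}
Let $\widehat\pi_k$ minimize $\sum_{i<k}\omega_i^2\{g(x_i)-\pi(x_i)\}^2$. The updating formula for least squares, see \cite{BDE}, gives
\begin{equation}\label{pred}
\langle\bar a_k,\omega g\rangle=(1-h_k^k)^{1/2}\omega_k\{g(x_k)-\widehat\pi_k(x_k)\}.
\end{equation}
Cramer's rule and the Cauchy--Binet formula yield Jacobi's classical representation $\widehat\pi_k=\sum_S\lambda_S\pi_S$. Here $S$ ranges over the subsets of $\{1,\dots,k-1\}$ with $r$ elements, and $\pi_S$ interpolates $g$ on $S$. The weights $\lambda_S$ sum to one and are proportional to the squared minors of the weighted design matrix. By Newton's formula,
\[
(-1)^r\{g(x_k)-\pi_S(x_k)\}=g[S,k]\prod_{i\in S}\{\phi(x_i)-\phi(x_k)\},
\]
where $g[S,k]$ is the divided difference on $S\cup\{k\}$. The product is positive and bounded, which proves the first claim.

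The $\bar a_k$ with $k>r$ form an orthonormal basis of $V^\perp$. Hence
\[
K\Gamma\sum_kd_k(g)\ge\sum_kd_k(g)^2=\min_\pi\|\omega(g-\pi)\|^2 .
\]
Since $g-\pi$ has the same divided differences of order $r$ as $g$, Lemma \ref{L:design}(ii) gives the second claim.
\end{proof}

\begin{lemma}\label{L:pilot}
Assume Condition $C1$. Let the pilot sample have at least $n/\log n$ observations, and let $\sigma(\cdot)$ have a fixed modulus of continuity. If $m$ ranges over a ball of functions of bounded variation or over a H\"older ball, there is an estimator $\widetilde\sigma$ as in Condition $C3$. If $m$ ranges over a H\"older ball of order above $1/2$, there is also an estimator $\widetilde m$ as in Condition $C3$.
\end{lemma}

\begin{proof}
We use the familiar median of means. Split $[0,1]$ into $\lceil n^{1/2}/\log^3n\rceil$ equal bins. Split the observations of each bin into $\lceil16\log n\rceil$ groups of consecutive points, of nearly equal size. By Lemma \ref{L:design}(i), w.p.a.1 each group has at least $cn^{1/2}\log n$ members. Condition on the design. If each group estimate is within a given distance of its target with probability at least $3/4$, Hoeffding's inequality shows that their median is so except with probability at most $n^{-2}$. This can be summed over the bins.

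For $\widetilde m$, use the group means of $y$ and project the median on $\mathcal Y$. The standard deviation of a group mean and the oscillation of $m$ over a bin are both $o(n^{-1/4})$.

For $\widetilde\sigma^2$, use the group means of $(y_i-y_{i+1})^2/2$ over disjoint consecutive pairs. The group mean of $\{m(x_i)-m(x_{i+1})\}^2$ tends to zero uniformly under either assumption on $m$. The variables $(u_i-u_{i+1})^2/2$ are independent and have bounded moments of order $1+\delta/2$. Their means are uniformly close to $\sigma^2(x)$ on the bin. The weak law of large numbers therefore holds uniformly over the groups, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALMT} Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.

\bibitem{AS} Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78, 119--157.

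\bibitem{BHL} Baraud, Y., Huet, S. and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. \emph{Ann. Statist.} 33, 214--257.

\bibitem{BC} Breunig, C. and Chen, X. (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. \emph{Econometrica} 92, 2027--2067.

\bibitem{BDE} Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{J. Roy. Statist. Soc. B} 37, 149--192.

\bibitem{Chet} Chetverikov, D. (2019). Testing regression monotonicity in econometric models. \emph{Econometric Theory} 35, 729--776.

\bibitem{Cox} Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.

\bibitem{CS} Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Rev. Econ. Stud.} 90, 201--228.

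\bibitem{deBoor} de Boor, C. (1978). \emph{A Practical Guide to Splines}. Springer, New York.

\bibitem{DDW} Douglas, J., Dupont, T. and Wahlbin, L. (1975). Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. \emph{Math. Comp.} 29, 475--483.

\bibitem{DS} D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.

\bibitem{Fang} Fang, Z. (2021). A unifying framework for testing shape restrictions. arXiv:2107.12494.

\bibitem{FS} Fang, Z. and Seo, J. (2021). A projection framework for testing shape restrictions that form convex cones. \emph{Econometrica} 89, 2439--2458.

\bibitem{HC} Harvey, A. C. and Collier, P. (1977). Testing for functional misspecification in regression analysis. \emph{J. Econometrics} 6, 103--119.

\bibitem{Khm} Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory Probab. Appl.} 26, 240--257.

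\bibitem{KH} Komarova, T. and Hidalgo, J. (2020). Testing nonparametric shape restrictions. arXiv:1909.01675. Journal version: \emph{Ann. Statist.} 51 (2023), 2299--2317.

\bibitem{Leh} Lehmann, E. L. (1952). Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23, 541--552.

\bibitem{Sen} Sen, P. K. (1982). Invariance principles for recursive residuals. \emph{Ann. Statist.} 10, 307--312.

\bibitem{Stute} Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25, 613--641.

\bibitem{STZ} Stute, W., Thies, S. and Zhu, L.-X. (1998). Model checks for regression: an innovation process approach. \emph{Ann. Statist.} 26, 1916--1934.

\bibitem{TGZ} Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.

\bibitem{TTZ} Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

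\end{thebibliography}

\end{document}
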